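# Biased Payoff Estimation in Adversarial Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocsis and Szepesvári bounded the regret of exponential weighting in terms of the variance of the payoff estimates, assuming that the estimates are bounded and conditionally unbiased. We remove both assumptions. Suppose that the predictable variance is at most $\sigma^2$, and that a sum of $\ell$ consecutive estimates has conditional bias at most $b(\ell)$. For every nondecreasing concave $b$, we determine the minimax regret with $N$ experts and $n$ rounds up to universal constants. In particular, the rate $\sqrt{n\ln N}$ survives when $b(\ell)=\ell^H$ with $H<1/2$, whereas every tuning of the original algorithm suffers regret $\Omega(n^{1/(2-H)})$. The optimal rate is attained by a forecaster that uses a different learning rate on each time scale.

## 1 Introduction

A learner who cannot see the payoffs of its options must estimate them, and its regret depends on how good the estimates are. In the adversarial bandit problem [4] the usual requirement is that each estimate be unbiased given the entire past. Kocsis and Szepesvári [10] studied Exp3G, the exponentially weighted forecaster run on arbitrary estimates of this kind. Their main theorem assumes that the estimates have magnitude at most $B$ and predictable variance at most $\sigma^2$. For a learning rate $\eta\le(\sqrt5-1)/(2B)$ and an exploration rate $\gamma$, it bounds the expected regret by

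$$\gamma n+\frac{\ln N}{\eta}+\eta n(1+\sigma^2).\tag{1}$$

For long horizons this is of order $\sqrt{(1+\sigma^2)n\ln N}$. Moulin, Esposito and van der Hoeven [13] obtain the same order without a bound on the range and without knowing the variance; see also [15]. Under conditional unbiasedness this order cannot be improved.

In this paper we remove the unbiasedness assumption. It fails when estimation errors are correlated in time, or when part of a payoff is reported late. Charging the regret for the bias of each round separately can give a linear bound, even when the biases nearly cancel. We instead measure the conditional bias $b(\ell)$ of a *sum* of $\ell$ consecutive estimates, and show that the minimax regret is of order

$$\min\Big\{n,\ \sqrt{n\ln N}\,\Big(1+\sigma+\sum_{1\le 2^k\lesssim n/\ln N}\frac{b(2^k)}{2^{k/2}}\Big)\Big\}.\tag{2}$$

When $b=0$, our algorithm and bound specialize to Exp3G and (1) with $\gamma=0$.

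Dependent errors have mostly been studied in problems with a fixed objective. Duchi et al. [8] and Dorfman and Levy [7] treat optimization with mixing data, and Abélès et al. [1] treat stochastic linear bandits with mixing noise. The closest in spirit to our condition are the error-feedback analysis of Stich and Karimireddy [16] and the analysis of correlated noise by Koloskova et al. [11]. Both work with accumulated errors. For adversarial payoffs, Agarwal and Singh [3] handle correlated noise whose law the learner designs. We know of no earlier result that gives (2). It cannot be obtained by a better analysis of Exp3G, which we show to be suboptimal by a power of $n$.

Several of our tools come from elsewhere. The series in (2) is the dyadic form of the Maxwell–Woodroofe condition for the central limit theorem [12], and our splitting of the errors resembles that of Peligrad and Utev [14]. Binary aggregation over time is familiar from private counting [9]. The dependence of the mix payoff on the learning rate is exploited in [6]. Negative regret terms created by changing the learning rate are used in [2]. The new step is to let the learning rate depend on the *length* of the block of rounds being processed. This creates a negative term on every time scale, which pays for the bias on that scale.

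Section 2 describes the model and the algorithm, and Section 3 proves the upper bounds. Section 4 applies them to some payoff estimates. The lower bounds are in Section 5, and Section 6 concludes.

## 2 Regret-minimization

We use the protocol of [10], with $N\ge2$ experts. In round $t$ the player draws an expert $I_t$ from a distribution $p_t$ and earns $g(I_t,Y_t)$, where $Y_t$ is generated by the environment. It then obtains a vector $X_t\in\mathbb R^N$ of payoff estimates, written $g'_t(\cdot,Y_t)$ in [10].

Let $\mathcal F_{t-1}$ contain everything that precedes the draw of $I_t$, including any side information. Given $\mathcal F_{t-1}$, the variables $I_t$ and $Y_t$ are independent. Put $\mu_{t,i}=\mathbb E[g(i,Y_t)\mid\mathcal F_{t-1}]$ and assume $|\mu_{t,i}|\le1$, as in the proof of (1). With $e_i$ the $i$th unit vector, the expected regret is

$$R_n=\max_i\ \mathbb E\sum_{t=1}^n\langle e_i-p_t,\mu_t\rangle .$$

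The estimation error is $\xi_t=X_t-\mu_t$. A *bias profile* is a nondecreasing concave function $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$. We assume that, almost surely,

$$\operatorname{Var}[X_{t,i}\mid\mathcal F_{t-1}]\le\sigma^2\qquad\text{for all }t,i,\tag{A1}$$

$$\big\|\mathbb E[\xi_{s+1}+\dots+\xi_{s+\ell}\mid\mathcal F_s]\big\|_\infty\le b(\ell)\qquad\text{for all }0\le s<s+\ell\le n.\tag{A2}$$

Conditional unbiasedness is the case $b=0$. We write

$$\beta_k=2^{-k/2}b(2^k),\qquad d=\min\{n,\lfloor\log_2N\rfloor\},\qquad K=\lfloor\log_2(n/d)\rfloor,\qquad \Gamma=1+\sigma+\sum_{k=0}^K\beta_k .$$

Since $d\le n/2^K<2d$ and $d\le\log_2N$,

$$d\,b(2^K)\le\beta_K\sqrt{nd}\le1.21\,\beta_K\sqrt{n\ln N}.\tag{3}$$

### 2.1 The Exp3T Algorithm

The algorithm is shown in Figure 1. After round $s$ it returns to the distribution that it used at the start of the last $2^{k(s)}$ rounds. It then updates that distribution in one step, using the estimates from all of those rounds. Longer blocks are processed at a higher temperature, that is, with a smaller learning rate.

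> **Parameters:** $\eta>0$ and $\kappa_0,\dots,\kappa_{K-1}\ge0$. Put $\kappa_K=0$, $T_{-1}=1/\eta$ and $T_k=T_{k-1}+\kappa_k$.
>
> **Initialization:** $p_1$ is uniform.
>
> For each round $s=1,2,\dots$
>
> 1. Draw $I_s\sim p_s$ and obtain $X_s$.
> 2. Let $y_s$ be $X_s$ with each coordinate clipped to $[-1/\eta,1/\eta]$.
> 3. Let $k=k(s)$ be the largest $k\le K$ such that $2^k$ divides $s$.
> 4. Set $p_{s+1,i}\propto p_{s+1-2^k,\,i}\,\exp\big((y_{s+1-2^k,\,i}+\dots+y_{s,i})/T_k\big)$.

**Fig. 1.** Exp3T: exponential weights with one temperature per time scale.

If all $\kappa_k$ vanish, this is Exp3G with $\gamma=0$, run on clipped estimates. Under the assumptions of [10] the clipping is never active.

## 3 Variance and Bias Dependent Regret Bounds

Our main result charges each time scale separately for its bias.

**Theorem 1.** *Assume (A1) and (A2), and let $v=\sigma^2+(1+b(1))^2$. For every $n$ and all parameter values, Exp3T satisfies*

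$$R_n\le\frac{\ln N}{\eta}+\eta nv+\sum_{k=0}^{K-1}\Big(\kappa_k\ln N+\frac{n\beta_k^2}{2\kappa_k}\Big)+4d\,b(2^K),\tag{4}$$

*where $0/0=0$. With $\eta=\sqrt{\ln N/(nv)}$ and $\kappa_k=\beta_k\sqrt{n/(2\ln N)}$,*

$$R_n\le7\,\Gamma\sqrt{n\ln N}.$$

For $b=0$ and $\kappa_k=0$, the bound (4) is exactly (1) with $\gamma=0$, the value that minimizes (1). It needs no bound $B$ and no restriction on $\eta$ or $n$.

The temperatures need not be tuned to $b$. The choice $\kappa_k=1/(\eta(k+1)^2)$ gives

$$R_n\le\frac{3\ln N}{\eta}+\eta n\Big(v+\frac12\sum_{k<K}(k+1)^2\beta_k^2\Big)+4d\,b(2^K).$$

With $\eta=\sqrt{\ln N/n}$, this single algorithm has regret $O(\sqrt{n\ln N})$ for every fixed $\sigma$ and every fixed profile $b(\ell)=O(\ell^H)$ with $H<1/2$.

For the proof, call $\{j2^k+1,\dots,(j+1)2^k\}$ a *block of level $k$*. It is a *top block* if $k=K$, and a *right block* if $k<K$ and $j$ is odd. For a block $J$:

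- $J^-$ and $J^+$ are the preceding and following blocks of the same level;
- $p_J$ is the distribution used in the first round of $J$;
- $y_J$ and $\xi_J$ are the sums of $y_t$ and $\xi_t$ over the rounds of $J$ that are played.

Put

$$D_s=\mathrm{KL}\big(p_{s+1}\,\big\|\,p_{s+1-2^{k(s)}}\big).$$

If a right block $J$ of level $k$ starts in round $s+1$, then $k(s)=k$ and $D_s=\mathrm{KL}(p_J\|p_{J^-})$. The following lemma shows that the forecaster is rewarded for each such movement.

**Lemma 1.** *For every sequence $X_1,\dots,X_m$ and every expert $i$,*

$$\sum_{t=1}^m\langle e_i-p_t,X_t\rangle\le T_K\ln N-\sum_{s=1}^m\kappa_{k(s)}D_s+\eta\sum_{t=1}^m\Big(\frac34\sum_jp_{t,j}X_{t,j}^2+\frac14X_{t,i}^2\Big).$$

*Proof.* Define the mix payoff at temperature $T$ by

$$M_T(p,y)=T\ln\sum_jp_je^{y_j/T}=\max_q\big\{\langle q,y\rangle-T\,\mathrm{KL}(q\|p)\big\}.$$

The maximum is over distributions and is attained at $q_j\propto p_je^{y_j/T}$. For this $q$, any $y'$ and any $0\le\kappa<T$,

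$$M_T(p,y)+M_T(q,y')=M_T(p,y+y'),\tag{5}$$

$$M_{T-\kappa}(p,y)\ge M_T(p,y)+\kappa\,\mathrm{KL}(q\|p).\tag{6}$$

Identity (5) follows from the first expression for $M_T$. Inequality (6) follows by substituting $q$ into the maximum that defines $M_{T-\kappa}$.

Append zero vectors until the length of the sequence is a multiple of $2^K$. With sums running over the blocks $J$ of level $k$, let

$$U_k=\sum_JM_{T_{k-1}}(p_J,y_J),\qquad V_k=\sum_JM_{T_k}(p_J,y_J).$$

Then $U_0=\sum_{t\le m}M_{1/\eta}(p_t,y_t)$. If $J$ has level $k$ and ends in a round $s$ with $k(s)=k$, then the maximizer in $M_{T_k}(p_J,y_J)$ is $p_{s+1}$. Applying (6) to every block of level $k$ and discarding nonnegative terms gives

$$U_k\ge V_k+\kappa_k\sum_{s\le m:\ k(s)=k}D_s .$$

For $k<K$, apply (5) to the two halves of each block of level $k+1$. This gives $V_k=U_{k+1}$. Applying (5) along the top blocks gives

$$V_K=M_{T_K}\Big(p_1,\sum_ty_t\Big)\ge\sum_ty_{t,i}-T_K\ln N.$$

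Combining these relations,

$$\sum_{t=1}^m\big(y_{t,i}-M_{1/\eta}(p_t,y_t)\big)\le T_K\ln N-\sum_{s=1}^m\kappa_{k(s)}D_s.\tag{7}$$

It remains to undo the clipping. If $\bar x$ is $x$ clipped to $[-1,1]$, then $e^{\bar x}\le1+x+\frac34x^2$. On $[-1,1]$ this follows from $e^x\le1+x+(e-2)x^2$. For $x>1$ the right side exceeds $11/4>e$, and for $x<-1$ it is at least $2/3>1/e$. Using $\ln z\le z-1$, we get

$$M_{1/\eta}(p_t,y_t)\le\langle p_t,X_t\rangle+\tfrac34\eta\sum_jp_{t,j}X_{t,j}^2 .$$

Also $x\le\bar x+x^2/4$, so $X_{t,i}\le y_{t,i}+\eta X_{t,i}^2/4$. Substituting both inequalities into (7) proves the lemma. ∎

*Proof of Theorem 1.* Fix an expert $i$. We have

$$\sum_t\langle e_i-p_t,\mu_t\rangle=\sum_t\langle e_i-p_t,X_t\rangle+\sum_t\langle p_t-e_i,\xi_t\rangle.\tag{8}$$

By (A1), and by (A2) with $\ell=1$, we have $\mathbb E[X_{t,j}^2\mid\mathcal F_{t-1}]\le v$. Lemma 1 therefore bounds the expectation of the first sum on the right by

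$$T_K\ln N+\eta nv-\sum_{s=1}^n\kappa_{k(s)}\mathbb ED_s.\tag{9}$$

For the second sum, descend through the blocks that contain $t$, from the top block to $\{t\}$. The first round of the current block changes only when we enter a right block $J$. At that point the associated distribution changes from $p_{J^-}$ to $p_J$. Telescoping and summing over $t$ gives

$$\sum_t\langle p_t-e_i,\xi_t\rangle=\sum_{J\text{ top}}\langle p_J-e_i,\xi_J\rangle+\sum_{J\text{ right}}\langle p_J-p_{J^-},\xi_J\rangle.\tag{10}$$

If $J$ starts in round $s+1$, the vector that multiplies $\xi_J$ is $\mathcal F_s$-measurable, so (A2) applies. There are at most $2d$ top blocks, and each contributes at most $2b(2^K)$ in expectation. For a right block of level $k$, Pinsker's inequality gives

$$\mathbb E[\langle p_J-p_{J^-},\xi_J\rangle\mid\mathcal F_s]\le b(2^k)\sqrt{2D_s}\le\kappa_kD_s+\frac{b(2^k)^2}{2\kappa_k}.$$

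Distinct right blocks start in distinct rounds, so the terms $\kappa_kD_s$ are cancelled by the negative terms in (9). At most $n/2^k$ right blocks of level $k$ are started, because their predecessors are disjoint and complete. This proves (4).

With the stated parameters, the first two terms of (4) sum to

$$2\sqrt{vn\ln N}\le2(1+\sigma+\beta_0)\sqrt{n\ln N}.$$

The $k$th term of the sum equals $\sqrt2\,\beta_k\sqrt{n\ln N}$. By (3), the last term is at most $5\beta_K\sqrt{n\ln N}$. The total is at most $7\Gamma\sqrt{n\ln N}$. ∎

The player cannot observe the bias, but it can observe the reward $\sum_s\kappa_{k(s)}D_s$. It can spend this reward on restarting at higher temperatures, which removes the need to know $b$.

Let $L=1+\lceil\log_2n\rceil$. In epoch $r=0,1,\dots$, run a fresh copy of Exp3T with $\kappa_k=2^r/(\eta L)$ for all $k<K$. End the epoch as soon as the sum of its values $D_s$ with $k(s)<K$ reaches $4L\ln N$.

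**Theorem 2.** *Suppose that $\mathbb E[X_{t,i}^2\mid\mathcal F_{t-1}]\le v$ for all $t,i$, and let $\eta=\sqrt{\ln N/(nv)}$. For every profile $b$ for which (A2) holds, the restarted algorithm satisfies*

$$R_n\le\sqrt{n\ln N}\,\Big(3\sqrt v+28L\Big(\sum_{k=0}^K\beta_k^2\Big)^{1/2}\Big).$$

Like tuned Exp3G, this algorithm needs only the horizon and a second-moment bound. It keeps the rate of [10] when the estimates are conditionally unbiased. For every other profile, it is within a factor $O(L)$ of Theorem 1.

*Proof.* In epoch $r$ we have $T_K\le2^{r+1}/\eta$. The first two terms in the bound of Lemma 1 therefore sum to at most $2^{r+1}\ln N/\eta$. If the epoch reaches its threshold, they sum to at most $-2^{r+1}\ln N/\eta$. Over all epochs they thus sum to at most $2\ln N/\eta$. Hence the first sum on the right of (8) has expectation at most

$$2\ln N/\eta+\eta nv=3\sqrt{vn\ln N}.$$

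Next we count the epochs. An update of level $k<K$ in epoch $r$ changes each log-probability by at most $2\cdot2^k/(\eta T_k)\le2^{k+1}L/2^r$, and this also bounds $D_s$. The monitored sum is thus at most $2nL^2/2^r$. It can reach the threshold only if $2^r\le nL$, which forces $r\le2L-2$. So there are at most $2L$ epochs.

Apply (10) within each epoch. A block of level $k$ that starts in round $s+1$ now ends at a stopping time $\tau\le u:=\min\{s+2^k,n\}$. Write

$$\sum_{t=s+1}^{\tau}\xi_t=\sum_{t=s+1}^{u}\xi_t-\sum_{t=\tau+1}^{u}\xi_t .$$

Apply (A2) at time $s$ to the first sum, and at time $t'$ to the second sum on each event $\{\tau=t'\}$. It follows that the conditional mean of the stopped sum, given $\mathcal F_s$, has sup norm at most $2b(2^k)$. Whether such a block starts in round $s+1$ is determined by $\mathcal F_s$.

A right block is started only while the threshold has not been reached. The values $D_s$ of all started right blocks therefore sum to at most $8L^2\ln N$. There are still at most $n/2^k$ such blocks of level $k$. By Pinsker's inequality and the Cauchy–Schwarz inequality, their expected contribution is at most

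$$2\sqrt{16L^2\ln N}\,\Big(n\sum_{k<K}\beta_k^2\Big)^{1/2}=8L\sqrt{n\ln N}\Big(\sum_{k<K}\beta_k^2\Big)^{1/2}.$$

At most $2d+2L\le4dL$ top blocks are started, and each contributes at most $4b(2^K)$ in conditional expectation. By (3), their total is at most $20L\beta_K\sqrt{n\ln N}$. Adding the three contributions proves the theorem. ∎

## 4 Payoff Estimation Methods

We give three kinds of estimates that violate conditional unbiasedness and satisfy (A2).

**Estimates with Long Memory.** Suppose that the errors forget the past polynomially:

$$\|\mathbb E[\xi_{s+j}\mid\mathcal F_s]\|_\infty\le j^{-a},\qquad 0<a<1 .$$

Then (A2) holds with $b(\ell)=\ell^{1-a}/(1-a)$. For fixed $\sigma$, Theorem 1 gives regret $O(\sqrt{n\ln N})$ whenever $a>1/2$, although the dependence coefficients are not summable.

**Late Payoffs.** Let the payoffs be fixed in advance. For each $j\ge1$, an adversary reports a fraction at most $cj^{-1-a}$ of each payoff $j$ rounds late, where $0<a<1$. The fractions may depend on the expert and on all the payoffs. The estimate $X_{t,i}$ is the total reported for expert $i$ in round $t$.

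An interval of length $\ell$ contains exactly one member of at most $2\min\{j,\ell\}$ pairs $(t,t+j)$. So we may take $\sigma=0$ and

$$b(\ell)=2c\sum_{j\ge1}j^{-1-a}\min\{j,\ell\}=O(\ell^{1-a}).$$

For $a>1/2$ the regret is again $O(\sqrt{n\ln N})$, even though the mean delay may be infinite.

**Importance Weighting with Distorted Readings.** Let the payoffs $\mu_t$ and readings $o_t\in[-1,1]^N$ be fixed in advance, with $\|\sum_{t\in J}(o_t-\mu_t)\|_\infty\le b(|J|)$ on every interval $J$. The player sees only $o_{t,I_t}$ and uses

$$X_{t,i}=1-\mathbb I(I_t=i)\,(1-o_{t,i})/p_{t,i}.$$

The conditional mean of $X_t$ is $o_t$, so (A2) holds. For $\eta\le1$ we have $X_{t,i}\le y_{t,i}$, so the term $X_{t,i}^2/4$ can be dropped from Lemma 1. Moreover, $\sum_jp_{t,j}\mathbb E[X_{t,j}^2\mid\mathcal F_{t-1}]\le4N$. The proof of Theorem 1 then gives (4) with $v=4N$, and after tuning

$$R_n=O\Big(\sqrt{nN\ln N}+\sqrt{n\ln N}\sum_{k\le K}\beta_k\Big).$$

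The cost of the bias is added to the usual bandit regret and is not multiplied by $\sqrt N$.

## 5 Lower Bounds

In this section a player is any randomized rule that chooses $I_t$ from $X_1,\dots,X_{t-1}$, as Exp3G and Exp3T do. It may know $n$, $\sigma$ and $b$.

### 5.1 Lower Bounds: All Players

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $n\ge1$, $N\ge2$, $\sigma\ge0$, every bias profile $b$ and every player, some oblivious environment satisfying (A1) and (A2) forces*

$$R_n\ge c\min\{n,\ \Gamma\sqrt{n\ln N}\}.$$

*The environment can be chosen with deterministic payoffs and with $\mathbb EX_t=\mu_t$. If $\sigma=0$ and $b(1)\le1$, it can instead be chosen with both payoffs and estimates deterministic.*

Since $R_n\le2n$ always holds, Theorems 1 and 3 establish (2). For $b(\ell)=\ell^H$, fixed $\sigma$ and $H$, and $n\ge\log_2N$, the rates are as follows.

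| Exponent | Order of the minimax regret |
|---|---|
| $0<H<1/2$ | $\sqrt{n\ln N}$ |
| $H=1/2$ | $\sqrt{n\ln N}\,\ln(2n/\ln N)$ |
| $1/2<H\le1$ | $n^H(\ln N)^{1-H}$ |

By the last part of the theorem, the extra logarithm at $H=1/2$ is unavoidable even if the total error on every interval of length $\ell$ is at most $\sqrt\ell$ with certainty.

*Proof.* Let $m=2^K$. Divide the first $dm\ge n/2$ rounds into $d$ phases of length $m$, and set $\mu_t=X_t=0$ afterwards. Give each expert $i$ a label $z(i)\in\{\pm1\}^d$ so that every label is used. In phase $r$, the payoff and the estimate of expert $i$ are $z_r(i)$ times a common scalar payoff and a common scalar estimate. We describe only these scalars. Each construction draws an environment at random, so it suffices to bound the average regret.

*Step 1: exact estimates.* This is the classical random-sign argument [5]. Let the payoffs be independent uniform signs, and let the estimates equal the payoffs. The player earns zero on average. The best expert earns the absolute value of the total in each phase. By Khintchine's inequality, the average regret is at least

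$$d\sqrt{m/2}\ge\tfrac12\sqrt{nd}.\tag{11}$$

If $K<2$, this is at least $n/4$ and we are done. So assume $K\ge2$. Then $d=\lfloor\log_2N\rfloor\ge\frac12\ln N$.

*Step 2: splitting the profile into scales.* Interpolate $b$ linearly between the points $0,1,2,4,\dots,2^{K-2}$, and continue it as a constant. The result is concave, nondecreasing and at most $b$. Taking $a_k\ge0$ to be $2^k$ times the drop in its slope at $2^k$, we obtain

$$\sum_{k=0}^{K-2}a_k\min\{1,\ell/2^k\}\le b(\ell),\tag{12}$$

with equality at $\ell=1,2,4,\dots,2^{K-2}$.

Put $A=\sum_ka_k2^{-k/2}$. For $j\le K-2$, equality in (12) gives $\beta_j=\sum_ka_k2^{-k/2}2^{-|j-k|/2}$. Hence $\sum_{j\le K-2}\beta_j\le(3+2\sqrt2)A$. Concavity gives $\beta_{j+1}\le\sqrt2\beta_j$, and so

$$\Gamma\le1+\sigma+27A.\tag{13}$$

Call a block of level $k\le K-2$ *inner* if it is neither the first nor the last block of that level in its phase. Each phase has at least $m/2^{k+1}$ inner blocks of level $k$. For such a block put $a_J=a_k$.

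Let $W_t$ be independent Gaussian variables of variance one, and let $s_J=\operatorname{sign}\sum_{t\in J}W_t$. Define a late signal and an early signal by

$$Z_t^+=\frac14\sum_{J\text{ inner}}\frac{a_Js_J}{|J|}\,\mathbb I(t\in J^+),\qquad Z_t^-=\frac14\sum_{J\text{ inner}}\frac{a_Js_J}{|J|}\,\mathbb I(t\in J^-).$$

Thus $Z_t^+$ depends only on the $W_u$ with $u<t$, and $Z_t^-$ only on those with $u>t$.

*Step 3: unconditionally unbiased estimates.* If $\sigma+A=0$, then (11) suffices. Otherwise let

$$\theta=\min\Big\{\frac1{2\sqrt m},\frac1{\sigma+A}\Big\}.$$

Draw $\zeta\in\{\pm1\}^d$ uniformly. In environment $\zeta$, the $W_t$ of phase $r$ have mean $\zeta_r\theta$. The scalar estimate is $\sigma W_t+Z_t^+$, and the scalar payoff is its expectation. The filtration is generated by the $W_t$ and the player's randomization. Then (A1) holds.

To check (A2), condition on $\mathcal F_s$. The terms $\sigma W_t$ contribute no bias, and neither do blocks that start after $s$. At level $k$, at most two other blocks $J$ have a round of $J^+$ later than $s$. They affect at most $\min\{\ell,2^{k+1}\}$ of the next $\ell$ rounds, each by at most $a_k/2^{k+1}$. So (A2) follows from (12).

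Let $\Phi$ be the standard normal distribution function. Then $x/2\le2\Phi(x)-1\le x$ on $[0,1]$, and in phase $r$ we have $\mathbb Es_J=\zeta_r(2\Phi(\theta\sqrt{|J|})-1)$. The scalar payoff is therefore $\zeta_r\nu_t$, where $\nu_t$ does not depend on $\zeta$ and

$$0\le\nu_t\le\theta(\sigma+A)\le1,\qquad\sum_{t\text{ in phase }r}\nu_t\ge\theta m\Big(\sigma+\frac A{16}\Big).$$

The two possible laws of the $W_t$ of phase $r$ are at total variation distance $2\Phi(\theta\sqrt m)-1\le1/2$. The other phases carry no information about $\zeta_r$. In each round of phase $r$, the player thus has $z_r(I_t)\ne\zeta_r$ with probability at least $1/4$. When this happens it loses $2\nu_t$ to an expert with label $\zeta$. The average regret is at least

$$\frac{dm\,\theta(\sigma+A)}{32}\ge\frac1{64}\min\big\{n,\ (\sigma+A)\sqrt{nd/2}\big\}.$$

Together with (11) and (13), this proves the first claim.

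*Step 4: deterministic estimates.* Now let $\sigma=0$ and $b(1)\le1$. Draw all the $W_t$ with mean zero before play begins. The scalar payoff is $Z_t^-$ and the scalar estimate is $Z_t^+$. By (12), $|Z_t^-|\le b(1)\le1$.

Fix an expert and consider the part of its error that comes from level $k$. In each round this part is at most $a_k/2^{k+1}$ in absolute value. A block $J$ contributes zero to the cumulative error before $J^-$ begins and after $J^+$ ends. When a fraction $f$ of the current level-$k$ block has elapsed, at most three blocks contribute. Their contributions have absolute values at most $fa_k/4$, $a_k/4$ and $(1-f)a_k/4$.

The cumulative error from level $k$ is thus at most $a_k/2$ in absolute value. Its sum over any interval of length $\ell$ is at most $a_k\min\{1,\ell/2^k\}$ in absolute value. By (12), condition (A2) holds for every realization of the $W_t$.

On average the player earns zero, because $Z_t^-$ is centered and independent of all earlier estimates. The best expert earns $\frac14|\sum_Ja_Js_J|$ in each phase, the sum running over the inner blocks of that phase.

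Let $s$ be the sign of the sum of the $W_t$ over the phase. For centered jointly Gaussian variables with correlation $\rho$, the product of their signs has mean $\frac2\pi\arcsin\rho$ (Sheppard's formula). Hence

$$\mathbb E\Big|\sum_Ja_Js_J\Big|\ge\sum_Ja_J\,\mathbb E[s_Js]\ge\sum_k\frac m{2^{k+1}}\,a_k\,\frac2\pi\sqrt{\frac{2^k}m}=\frac{A\sqrt m}\pi .$$

The average regret is at least $A\sqrt{nd/2}/(4\pi)$. Together with (11) and (13), this proves the second claim. ∎

### 5.2 Lower Bounds: Exp3G

**Proposition 1.** *Let $N=2$, $\sigma=0$ and $b(\ell)=\ell^H$ with $0<H<1$. For all $n$, $\eta>0$ and $\gamma\in[0,1]$, there are deterministic payoffs and estimates in $[-1,1]$, satisfying (A2), on which Exp3G has regret at least $n^{1/(2-H)}/22$.*

Since $1/(2-H)>\max\{1/2,H\}$, Exp3G loses a power of $n$ for every such $H$.

*Proof.* Give the two experts payoffs $\pm u_t$ and estimates $\pm x_t$. The expected payoff of Exp3G in round $t$ is

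$$(1-\gamma)\,u_t\tanh\Big(\eta\sum_{s<t}x_s\Big).$$

Put $\ell=\lceil1/\eta\rceil$ and $\rho=n^{1/(2-H)}$. If $u_t=x_t=1$ throughout, the regret is at least $\gamma n$, and also at least $(1-\tanh1)\min\{n,\ell\}$. This settles the cases $\gamma\ge1/2$ and $\ell\ge\rho/4$.

Otherwise, repeat a period made of four stretches of $\ell$ rounds, on which $(x_t,u_t)$ takes the values

$$(1,1),\qquad(0,-\ell^{H-1}),\qquad(-1,-1),\qquad(0,\ell^{H-1}).$$

Use zeros after the last complete period. The total error on an interval of length $j$ is at most $\ell^{H-1}\min\{j,\ell\}\le j^H$ in absolute value, so (A2) holds.

Both experts earn zero in each period. The player earns $-(1-\gamma)(1+\ell^H)\tanh(\eta\ell)\le-\frac38\ell^H$. There are at least $n/(8\ell)$ periods, so the regret is at least

$$\tfrac3{64}\,n\ell^{H-1}\ge\tfrac3{64}\,n\rho^{H-1}=\tfrac3{64}\,\rho\ge\rho/22 .\qquad∎$$

## 6 Conclusions

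We have extended the variance dependent bound of [10] to estimates that are neither bounded nor conditionally unbiased. For every variance bound, bias profile, number of experts and horizon, the resulting regret is optimal up to a universal constant among players that rely on the estimates. A single learning rate in Exp3G cannot achieve this, while one learning rate per time scale does. When the profile is unknown, our general guarantee loses a factor of order $\ln n$. We do not know how much of this factor is necessary.
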